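# BEATING 1 − 1/e UNDER ANY MATROID CONSTRAINT WHEN MARGINAL REVENUES TAKE FEW VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the $K$-facility location problem with 0–1 revenues and at most $d$ demands per site, the greedy heuristic is known to collect a fraction $1-1/e+\Theta(1/d)$ of the optimum. We obtain a gain of this order under an arbitrary matroid constraint, for every monotone submodular function of *depth* at most $d$. This means that each marginal revenue takes at most $d$ positive values along any chain of sets. A randomized polynomial algorithm achieves $1-1/e+10^{-22}/d$ in expectation. The result covers all integer-valued monotone submodular functions with singleton values at most $d$. It also holds for facility location with nonnegative revenues, no fixed costs and at most $d$ positive revenues per site. For functions of depth $d$, the order $1/d$ is optimal among algorithms making $O(n^q)$ value queries with $q$ independent of $d$. For integer-valued functions, such algorithms gain at most $O(d^{-2/3})$.

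## 1. Introduction

The $K$-facility location problem is the prototype of submodular maximization. The guarantee $1-1/e$ of the greedy heuristic was first proved for it [7], and no better constant is attainable unless P = NP [9]. Thizy [18] observed that the greedy heuristic does better when its successive increments take few values. In particular, with 0–1 revenues and at most $d$ ones per column, he derives a bound obtained earlier with Cornuéjols: the heuristic collects a fraction

$$1-\frac{\delta}{d}\Big(\frac1{\delta+1}+\dots+\frac1d\Big)=1-\frac1e+\Theta\Big(\frac1d\Big) \tag{1}$$

of the value of the linear relaxation, where $\delta$ is the least integer for which the sum in parentheses is at most 1. He proposes a continuation for submodular functions, in the manner of Wolsey's bound for covering [19]. Related gains under a cardinality or budget constraint appear in [2, 3].

Under a matroid constraint, this line of argument fails. The greedy heuristic guarantees only $1/2$ [12], even for $d=1$. The ratio $1-1/e$ is recovered by the continuous greedy algorithm [6] and by non-oblivious local search [5, 11]. Both methods average the objective over many sets, which erases the discreteness behind (1). Better ratios are known under other hypotheses, such as bounded curvature [17], few sites per demand [1], or demand queries in welfare problems [10]. For integer-valued functions with singleton values at most $d$, the case $d=1$ is matroid intersection and is solved exactly [8]. For general $d$, we know of no earlier guarantee that stays above $1-1/e$ as the rank grows.

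This article proves the guarantee $1-1/e+\Omega(1/d)$ for every matroid and every monotone submodular function of depth at most $d$ (Proposition 1). For that class, the order $1/d$ cannot be improved with a number of queries whose exponent is independent of $d$ (Proposition 2). Unlike (1), our guarantee refers to the integer optimum, and its constant is very small.

The algorithm exchanges two elements at a time, using a variant of the potential of Filmus and Ward [11]. Double exchanges were used in [13] to gain a term of order $1/d$ for set covering. The main new step is structural. If the classical upper bound on the optimum is nearly tight, then the marginal revenues of the optimal elements are nearly *supermodular*. Their interactions with the current solution then concentrate on a graph of degree $O(d)$, even after averaging.

Section 2 formulates the problem and Section 3 describes the heuristic. Section 4 studies the slack of the classical bound. Section 5 contains the worst-case analysis, Section 6 examines its sharpness, and Section 7 lists open questions.

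## 2. Problem formulation

Let $N$ be a set of $n$ elements and $M$ a matroid of rank $K$ on $N$. Let $f:2^N\to\mathbb R_+$ be monotone and submodular, with $f(\emptyset)=0$. Both are given by oracles. The problem is

$$P:\qquad z=\max\{f(S): S\text{ independent in }M\}.$$

We assume $z>0$. Write $f(X\mid B)=f(B\cup X)-f(B)$, omitting braces around single elements, and $x_+=\max(x,0)$.

The function $f$ has **depth at most $d$** if, for every $j\in N$ and every chain $B_0\subseteq B_1\subseteq\cdots$, the sequence $f(j\mid B_r)$ takes at most $d$ distinct positive values. Being nonincreasing, this sequence then changes at most $d$ times. Two classes of objectives are considered.

**Class A** consists of the functions of depth at most $d$. It contains:

- every integer-valued $f$ with $f(j)\le d$ for all $j$;
- weighted coverage functions whose sets have at most $d$ points;
- nonnegative combinations of matroid rank functions in which each element is a non-loop of at most $d$ of the matroids.

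**Class B** consists of the location objectives $f(S)=\sum_i\max_{j\in S}c_{ij}$, where $c_{ij}\ge0$ and each site $j$ has $c_{ij}>0$ for at most $d$ demands $i$. An empty maximum is 0.

## 3. The exchange heuristic

For a set $S$ and $t\in[0,1]$, let $S_t$ contain each element of $S$ independently with probability $t$. Define

$$F_S(t)=\mathbb E f(S_t),\qquad \omega(t)=(1-t)e^t,\qquad \Phi(S)=\int_0^1\omega(t)\,\frac{F_S(t)}{t}\,dt,\qquad \gamma=\frac{10^{-21}}{d}.$$

Without the factor $1-t$, $\Phi$ would be the potential of [11], up to scaling. The heuristic uses the continuous greedy algorithm with a warm start.

**Lemma 1** [6]. *Given a base $S$ and $t\in[0,1]$, one can find, in time polynomial in $n$ and $d$, a random independent set of expected value at least*

$$z-e^{t-1}\big(z-F_S(t)\big)-\gamma z/10 .$$

*Proof.* Let $\hat f$ be the multilinear extension of $f$. As shown in [6], moving from a point $x$ in the direction of a base of maximum expected marginal revenue increases $\hat f$ at rate at least $z-\hat f(x)$. Start at $t\mathbf 1_S$ and move for a time $1-t$. The gap $z-\hat f$ is then at most $e^{t-1}$ times its initial value, and the end point lies in the base polytope. Pipage rounding loses nothing in expectation. Discretization and sampling, carried out as in [6], cost at most $\gamma z/10$ in polynomial time. □

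The **Exchange Heuristic** is the following algorithm.

**Step 1.** Delete the loops of $M$. Replace each element by two parallel copies, and value a set of copies by $f$ of its originals. Let $f_{\max}=\max_jf(j)$ and $\varepsilon=\gamma f_{\max}/K$. Choose any base $S$.

**Step 2.** Estimate $\Phi$ within $\varepsilon/8$ at every base $S'$ with $|S'\setminus S|\le2$. If some estimate exceeds that of $S$ by more than $\varepsilon/2$, replace $S$ by that base and repeat this step, making at most $4K^2/\gamma$ moves.

**Step 3.** Apply Lemma 1 to $S$ for each $t$ in a uniform grid of $[0,1]$ with $\lceil30/\gamma\rceil$ intervals.

**Step 4.** Return the best set found in Step 3.

To implement Step 2, number $S$ as $1,\dots,K$ and note that

$$\frac{F_S(t)}t=\mathbb E\sum_{j=1}^K f\big(j\mid S_t\cap\{1,\dots,j-1\}\big).$$

Since $0\le\omega\le1$, $\Phi(S)$ is the mean of a random variable in $[0,Kf_{\max}]$ that can be sampled. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability at least $1-\gamma/10$. In that event each move gains more than $\varepsilon/4$, so the limit on moves is not reached. As $f_{\max}\le z$, the final base satisfies

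$$\Phi(S')\le\Phi(S)+\gamma z/K\quad\text{for every base }S'\text{ with }|S'\setminus S|\le2. \tag{2}$$

## 4. The slack of the classical bound

From here to the end of Section 5, scale $f$ so that $z=1$. Duplicating elements preserves both classes. Fix a base $S=\{1,\dots,K\}$. Thanks to the copies, there is an optimal base $O$ disjoint from $S$. By Brualdi's exchange theorem [4], it can be numbered $o_1,\dots,o_K$ so that every $S-j+o_j$ is a base. Write $O_I=\{o_j:j\in I\}$.

The greedy analyses in [7, 18] rest on inequalities of the following type: the **slack**

$$\sigma(B)=f(B)+\sum_{j}f(o_j\mid B)-1$$

satisfies $\sigma(B)\ge f(O\cup B)-1\ge0$. This section describes what happens when the slack is small.

We first divide $f(O\mid B)$ into **shares**. In Class A, put

$$v_j(B)=f\big(o_j\mid B\cup\{o_1,\dots,o_{j-1}\}\big).$$

In Class B, assign each demand to one of its best sites in $O$, and put

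$$v_j(B)=\sum_{i\text{ assigned to }o_j}\Big(c_{io_j}-\max_{k\in B}c_{ik}\Big)_+ .$$

In both cases $v_j$ is nonnegative and nonincreasing in $B$, and

$$\sum_{j\in I}v_j(B)\le f(O_I\mid B)\quad\text{for all }I,\text{ with equality for }I=\{1,\dots,K\}. \tag{3}$$

Let each element of $S$ arrive repeatedly, at the times of an independent Poisson process of rate 1. Let $R(a,b]$ be the set of elements arriving in $(a,b]$, and $R_s=R(0,s]$. Then $R_s$ has the law of $S_t$ with $t=1-e^{-s}$. With $\alpha=1/200$, define

$$\mu_{jk}(s)=\mathbb E\big[v_j(R_s)-v_j(R_s+k)\big],\qquad 
\pi_{jk}(s)=\Pr\big[v_j(R_s+k)<v_j(R_s)\big],$$

$$\pi_{jk}=\int_\alpha^{5\alpha/2}\pi_{jk}(s)\,ds .$$

Thus $\mu_{jk}(s)$ is the expected rate at which arrivals of $k$ reduce the share of $o_j$. Consequently,

$$\sum_{j,k}\int_0^\infty\mu_{jk}(s)\,ds=\sum_j\big(v_j(\emptyset)-v_j(S)\big)\le1. \tag{4}$$

The next lemma is the only place where the hypothesis involving $d$ is used.

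**Lemma 2.** *Every row sum and every column sum of $(\pi_{jk})$ is at most $d$.*

*Proof.* The sum of row $j$ is the expected number of changes of $v_j(R_s)$ for $s\in[\alpha,5\alpha/2]$. In Class A there are at most $d$ changes. In Class B, at most $d$ demands contribute to $v_j$. For a given demand, the $r$-th best site of $S$ improves on $R_s$ only if none of the first $r$ has arrived. Improvements therefore occur at rate at most $\sum_{r\ge1}e^{-rs}\le1/s$, and the row sum is at most $d\ln(5/2)<d$.

For columns, it suffices to show that adding $k$ to a set $B$ changes at most $d$ shares. In Class B, $k$ affects at most $d$ demands. In Class A,

$$v_j(B)-v_j(B+k)=f(k\mid B\cup\{o_1,\dots,o_{j-1}\})-f(k\mid B\cup\{o_1,\dots,o_j\}),$$

and the marginal revenue of $k$ changes at most $d$ times along this chain. □

The shares need not be supermodular, but the slack bounds their total violation of supermodularity.

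**Lemma 3.** *Fix a set $\Delta$ and write $D_j(X)=v_j(X)-v_j(X\cup\Delta)$. If $X\subseteq B$, then*

$$\sum_j\big(D_j(B)-D_j(X)\big)_+\le\sigma(B)+\sigma(X\cup\Delta).$$

*Proof.* Let $I$ index the positive terms and let $J$ be its complement. Put $v_I=\sum_{j\in I}v_j$ and $g(Y)=1-f(Y\cup O_J)$. By (3),

$$v_I(Y)\ge f(O\mid Y)-f(O_J\mid Y)\ge g(Y).$$

By (3) and submodularity,

$$v_I(Y)\le\sum_{j\in I}f(o_j\mid Y)=\sigma(Y)+1-f(Y)-\sum_{j\in J}f(o_j\mid Y)\le\sigma(Y)+g(Y).$$

The sum to be bounded is $v_I(B)-v_I(B\cup\Delta)-v_I(X)+v_I(X\cup\Delta)$. It is therefore at most

$$\sigma(B)+\sigma(X\cup\Delta)+f(\Delta\mid B\cup O_J)-f(\Delta\mid X\cup O_J).$$

The last difference is nonpositive. □

Let $\eta=10^{-8}$. Call a pair $(j,k)$ **strong** if $\pi_{jk}>\eta$, and **weak** otherwise. By Lemma 2, each row and each column contains at most $d/\eta$ strong pairs. We now show that the weak pairs matter little when the slack is small. The proof applies Lemma 3 to a set $\Delta$ so sparse that it seldom changes a given share.

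**Lemma 4.** *If $\int_0^1\omega(t)\,\mathbb E\sigma(S_t)\,dt\le2\gamma$, then*

$$\sum_{(j,k)\text{ weak}}\ \int_{5\alpha}^{5}\mu_{jk}(s)\,ds\le0.03 .$$

*Proof.* Put $\beta=\eta/(2d)$ and $\rho=\alpha\beta/2$. For $s\le5$ we have $ds/dt\le e^5$ and $\omega(t)\ge e^{-5}$. Hence

$$\Sigma:=\int_0^5\mathbb E\sigma(R_s)\,ds\le2e^{10}\gamma .$$

**1.** Fix $a,a'\in[\alpha,2\alpha]$ and $s\in[4\alpha,5]$, and set

$$B_0=R(0,a],\qquad B_1=R(a,a+a'],\qquad B=R(0,s],\qquad \Delta=R(s,s+\rho].$$

The sets $B_0$, $B_1$, $\Delta$ are independent, and $B_0\cup B_1\subseteq B$. Let $\chi_j$ be the indicator that $\Delta$ contains no $k$ with $(j,k)$ strong. Since $\min(D_j(B_0),D_j(B_1))\le D_j(B_0)\mathbf 1[D_j(B_1)>0]$, two applications of Lemma 3 give

$$\sum_j\chi_jD_j(B)\le\sum_j\chi_jD_j(B_0)\mathbf 1[D_j(B_1)>0]+2\sigma(B)+\sigma(B_0\cup\Delta)+\sigma(B_1\cup\Delta). \tag{5}$$

**2.** For $X=B$ or $X=B_0$, let $U_r=X\cup R(s,s+r]$. The quantity $D_j(X)$ is the sum of the decrements caused by the successive arrivals in $(s,s+\rho]$. The Mecke formula [14] expresses the expectation of a sum over Poisson arrivals as an integral over one added arrival. For $\xi\ge0$, it gives

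$$\mathbb E\big[D_j(X)\,\xi(\Delta,B_1)\big]=\sum_k\int_0^\rho\mathbb E\big[\big(v_j(U_r)-v_j(U_r+k)\big)\,\xi(\Delta+k,B_1)\big]\,dr. \tag{6}$$

Conditionally on $U_r$, the elements belong to $\Delta$ independently. The probability is at most $\rho$ for an element outside $U_r$, and at most $\rho/(1-e^{-\alpha})$ for an element of $U_r$. Both numbers are at most $1-e^{-\beta}$. Thus, given $U_r$, the set $\Delta$ is stochastically contained in a copy of $R_\beta$.

**3.** Apply (6) to the left side of (5). Only the weak pairs $(j,k)$ contribute. By Part 2, $\chi_j=1$ with conditional probability at least $1-\beta d/\eta=1/2$. So the expectation of the left side is at least

$$\frac12\sum_{(j,k)\text{ weak}}\int_0^\rho\mu_{jk}(s+r)\,dr. \tag{7}$$

**4.** Apply (6) to the first sum on the right side of (5). Again only weak pairs contribute. The event $v_j(B_1\cup\Delta+k)<v_j(B_1)$ is increasing in $\Delta$, and here $B_1$ is independent of $(U_r,\Delta)$. By Part 2, its probability given $U_r$ is at most

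$$\Pr\big[v_j(R_{a'+\beta}+k)<v_j(R_{a'})\big]\le\sum_l\int_{a'}^{a'+\beta}\pi_{jl}(x)\,dx+\pi_{jk}(a'+\beta).$$

Average over $a'\in[\alpha,2\alpha]$. By Lemma 2 and the weakness of $(j,k)$, the result is at most $(\beta d+\eta)/\alpha$. The remaining factor is at most $\sum_{j,k}\int_0^\rho\mu_{jk}(a+r)\,dr$. By (4), its average over $a\in[\alpha,2\alpha]$ is at most $\rho/\alpha$.

**5.** Each of the last two terms of (5) has average expectation at most $\Sigma/\alpha$. Take expectations in (5), average over $a$ and $a'$, and integrate over $s\in[4\alpha,5]$. If $W$ denotes the sum in the statement, (7) and Part 4 yield

$$\frac\rho2\,W\le\frac{5\rho(\beta d+\eta)}{\alpha^2}+\Big(2+\frac{10}\alpha\Big)\Sigma .$$

Since $1/\rho=8\cdot10^{10}d$,

$$W\le0.006+4004\cdot 8\cdot10^{10}\cdot2e^{10}\cdot10^{-21}<0.03 .\qquad\square$$

## 5. Worst-case analysis of the exchange heuristic

Write $F=F_S$, and measure its lead over the classical curve $1-e^{-t}$ by

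$$u(t)=e^t\big(F(t)-1+e^{-t}\big).$$

Then

$$u(0)=0,\qquad u'=e^t(F'+F-1)\ge-e. \tag{8}$$

**Lemma 5.** *If $S$ satisfies (2), then $u(t)>\gamma$ for some $t\in[0,1]$.*

*Proof.* Suppose that $u\le\gamma$ throughout. Integrals without limits are over $t\in[0,1]$. Define

$$X_k(t)=\mathbb Ef(k\mid S_t-k),\qquad V_j(t)=\mathbb Ev_j(S_t),\qquad h_{jk}(t)=\mathbb E\big[v_j(S_t-k)-v_j(S_t+k)\big].$$

For $j\ne k$ and $T=S_t-j-k$, define $H_{jk}(t)=\mathbb E[f(j\mid T)-f(j\mid T+k)]$, and put $H_{jj}=0$. Let $G(t)=\mathbb Ef(O\cup S_t)-1$. The functions $h_{jk}$ and $H_{jk}=H_{kj}$ are nonnegative. Differentiation and (3) give

$$\sum_kX_k=F',\qquad\sum_{j,k}H_{jk}=-F'',\qquad\sum_jV_j=1+G-F,\qquad\sum_{j,k}h_{jk}=F'-G'. \tag{9}$$

Conditioning on whether $k\in S_t$ gives $\mathbb Ev_j(S_t-k)=V_j+th_{jk}$. Finally, set

$$A_{jk}=\int t\omega h_{jk},\qquad C_{jk}=\int t\omega H_{jk},\qquad y_j=\frac\gamma K+\int\omega\,(X_j-V_j).$$

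**1. Single exchanges.** For all $j$ and $k$,

$$F_{S-k+o_j}(t)-F(t)=t\big[\mathbb Ef(o_j\mid S_t-k)-X_k(t)\big]. \tag{10}$$

Take $k=j$, use $f(o_j\mid S_t-j)\ge f(o_j\mid S_t)$, and sum (2) over $j$. By (8) and an integration by parts,

$$\int\omega\,\mathbb E\sigma(S_t)\le\gamma+\int\omega\,(F'+F-1)=\gamma+\int u\le2\gamma. \tag{11}$$

Thus Lemma 4 applies, and $\int u\ge-\gamma$. By (9) and $G\ge0$, we also have

$$\sum_jy_j\le\gamma+\int u\le2\gamma. \tag{12}$$

**2. Double exchanges.** We claim that

$$A_{jk}+A_{kj}-C_{jk}\le y_j+y_k\qquad\text{for all }j,k. \tag{13}$$

Whenever $S-k+o_j$ is a base, (2), (3) and (10) give

$$A_{jk}\le\frac\gamma K+\int\omega\,(X_k-V_j). \tag{14}$$

For $j=k$, this proves (13) and shows that $y_j\ge0$.

Let $j\ne k$, and suppose first that $S'=S-j-k+o_j+o_k$ is a base. Expanding over the presence of $j$ and $k$,

$$F=\mathbb Ef(T)+t(X_j+X_k)+t^2H_{jk}.$$

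By (3) and the monotonicity of the shares,

$$F_{S'}\ge\mathbb Ef(T)+t\,\mathbb E\big[v_j(T)+v_k(T)\big]\ge\mathbb Ef(T)+t(V_j+V_k)+t^2(h_{jk}+h_{kj}).$$

Now (2) yields (13).

Suppose instead that $S'$ is not a base, and contract $S-j-k$. In the resulting matroid of rank 2, both $\{o_j,k\}$ and $\{o_k,j\}$ are bases, so $o_j$ and $o_k$ are parallel non-loops. Hence $\{o_k,k\}$ and $\{o_j,j\}$ are bases too. This means that $S-j+o_k$ and $S-k+o_j$ are bases of $M$. Adding the two corresponding inequalities (14) gives (13).

**3. The sum over all pairs.** The function $G$ is concave, by submodularity, and $G(0)=0$. Hence $tG'\le G\le\mathbb E\sigma(S_t)$, and $\int t\omega G'\le2\gamma$ by (11). Also, $2F'+F''=e^{-t}(1+u''-u)$. By (9) and two integrations by parts,

$$
\begin{aligned}
\sum_{j,k}(2A_{jk}-C_{jk})&\ge\int t(1-t)(1+u''-u)-4\gamma\\
&=\frac16+u(1)-\int\big(2+t(1-t)\big)u-4\gamma\\
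&\ge\frac16+u(1)-7\gamma .
\end{aligned}
$$

Let $\lambda=\gamma-u(1)$, which lies in $[0,e]$. By (8), $\gamma-u(t)\ge(\lambda-e(1-t))_+$. Therefore $\lambda^2/(2e)\le\int(\gamma-u)\le2\gamma$, and $u(1)\ge-2\sqrt{e\gamma}$. It follows that

$$\sum_{j,k}(2A_{jk}-C_{jk})\ge0.16. \tag{15}$$

**4. The weak pairs.** Under $t=1-e^{-s}$, we have $h_{jk}(t)\,dt=\mu_{jk}(s)\,ds$. The factor $t\omega(t)$ is at most $1/2$ everywhere, and at most $0.025$ when $s\notin[5\alpha,5]$. By (4) and Lemma 4,

$$\sum_{(j,k)\text{ weak}}A_{jk}\le0.025+0.015=0.04. \tag{16}$$

**5. Conclusion.** Let $E$ be the set of ordered pairs $(j,k)$ such that $(j,k)$ or $(k,j)$ is strong. It is symmetric and has at most $2d/\eta$ pairs in each row. Sum (13) over $E$, and use (15), (16), $C_{jk}\ge0$ and (12):

$$0.08\le\sum_{(j,k)\in E}(A_{jk}+A_{kj}-C_{jk})\le\frac{4d}\eta\sum_jy_j\le\frac{8d\gamma}\eta=8\cdot10^{-13}.$$

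This is a contradiction. □

**Proposition 1.** *Let $M$ be any matroid, and let $f$ belong to Class A or Class B with parameter $d$. In time polynomial in $n$ and $d$, the Exchange Heuristic returns an independent set of expected value at least*

$$\Big(1-\frac1e+\frac{10^{-22}}d\Big)z .$$

*Proof.* With probability at least $1-\gamma/10$, Step 2 ends with a base satisfying (2). Take $t$ from Lemma 5 and round it up to the grid of Step 3. By (8), $u(t)\ge0.9\gamma$ at this grid point. Since $1-F(t)=e^{-t}(1-u(t))$, Lemma 1 gives an expected value of at least

$$1-\frac{1-u(t)}e-\frac\gamma{10}\ge1-\frac1e+\frac\gamma5 .$$

A failure of the estimates costs at most a further $\gamma/10$. □

The first corollary connects matroid intersection ($d=1$) with general submodular maximization.

**Corollary 1.** *If $f$ is an integer-valued monotone submodular function with $f(\emptyset)=0$ and $f(j)\le d$ for all $j$, then the ratio of Proposition 1 is attained under every matroid constraint.*

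*Proof.* All positive marginal revenues belong to $\{1,\dots,d\}$. □

For unrestricted valuations, the ratio $1-1/e$ in the next problem cannot be improved by a constant with polynomially many value queries [15].

**Corollary 2.** *Suppose that items are to be divided among any number of agents, whose valuations are monotone, submodular, zero on the empty set and of depth at most $d$. The ratio of Proposition 1 is attained for the total welfare, using value queries only.*

*Proof.* Take the agent–item pairs as elements, with the partition matroid that allows one pair per item. The marginal welfare of a pair depends only on the bundle of its agent, so the welfare function has depth at most $d$. □

## 6. Sharpness of the new bound

The following lemma is a form of the construction of Nemhauser and Wolsey [16]. Consider $\psi:\{0,\dots,D\}\times\mathbb Z_+\to\mathbb R_+$ with three properties.

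- (i) The decrements $\psi(a,b)-\psi(a+1,b)$ and $\psi(a,b)-\psi(a,b+1)$ are nonnegative, and nonincreasing in $a$ and in $b$.
- (ii) $\psi(0,0)>0$, while $\psi(a,b)=0$ if $a=D$ or $b\ge L$, for some integer $L$.
- (iii) $\psi(0,b)-\psi(1,b)\le\psi(0,b-1)-\psi(0,b)$ for $b\ge1$.

For an integer $q\ge1$ and a set $O\subseteq N$ of size $K=D+q$, put

$$f_O(X)=\psi(0,0)-\psi\big(a,|X|-a\big),\qquad\text{where }a=(|X\cap O|-q)_+ .$$

**Lemma 6.** *The function $f_O$ is monotone and submodular, of depth at most $L+D$. Under the constraint $|X|\le K$, any randomized algorithm making $O(n^q)$ value queries has, for some $O$, an expected ratio of at most*

$$1-\frac{\psi(0,D+q)}{\psi(0,0)}+O(1/n),$$

*where $\psi$ and $q$ are fixed and $n\to\infty$.*

*Proof.* A marginal revenue is a decrement in $b$, except for an element of $O$ when $|X\cap O|\ge q$, in which case it is a decrement in $a$. By (i), marginal revenues are nonnegative and do not increase within either case. By (iii), they do not increase at the transition. They vanish once $|X|\ge L+D$, which bounds the depth. The optimum is $f_O(O)=\psi(0,0)$.

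Let $f_0(X)=\psi(0,0)-\psi(0,|X|)$. Then $f_O(X)=f_0(X)$ unless $|X|<L+D$ and $|X\cap O|>q$. For a fixed $X$ and a uniformly random $O$, this exception has probability $O(n^{-q-1})$. Fix the random bits of the algorithm and answer its queries by $f_0$. With probability $1-O(1/n)$, all answers and the value of the output agree with $f_O$. The output is then worth at most $\psi(0,0)-\psi(0,K)$. □

**Proposition 2.** *Let $q\ge1$ and $d\ge3$ be integers. Consider a randomized algorithm for a cardinality constraint that makes $O(n^q)$ value queries, where the implied constant may depend on $d$.*

*(a) On monotone submodular functions of depth at most $d$, its worst-case expected ratio is at most $1-1/e+2q/d$.*

*(b) On integer-valued monotone submodular functions with $f(j)\le d$, its worst-case expected ratio is at most $1-1/e+Cq\,d^{-2/3}$, for an absolute constant $C$.*

*Proof.* For (a), let $D=\lfloor d/3\rfloor\ge d/5$ and $\psi(a,b)=(D-a)p(b)$, where

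$$p(b)=e^{-b/D}\ \text{ for }b\le D,\qquad p(b)=e^{-1}(2-b/D)_+\ \text{ for }b\ge D .$$

The function $p$ is convex and nonincreasing, so (i) holds, and (ii) holds with $L=2D$. For $1\le b<2D$ we have $D(p(b-1)-p(b))\ge-Dp'(b)\ge p(b)$, and $p(b)=0$ afterward. This gives (iii). By Lemma 6, the depth is at most $3D\le d$, and the ratio is at most $1-1/e+q/(eD)+O(1/n)$. Since $5/e<2$, (a) follows.

Part (b) needs a different function $\psi$, which is built in Appendix 1. □

Propositions 1 and 2(a) together determine the optimal ratio for depth $d$ as $1-1/e+\Theta(1/d)$, for any sufficiently large fixed exponent $q$. This holds for a cardinality constraint and for general matroids alike.

## 7. Conclusion and future directions

The gain that [18] found in the greedy heuristic is thus available under any matroid constraint, whenever marginal revenues change few times. Several questions remain.

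- For integer-valued functions, the best gain with a fixed query exponent lies between the orders $d^{-1}$ and $d^{-2/3}$. We do not determine its exponent.
- Proposition 2 concerns oracle functions. It does not show that the order $1/d$ is optimal for coverage or location objectives, nor for algorithms whose exponent may grow with $d$.
- No attempt was made to optimize the constant $10^{-22}$. It would be interesting to know whether the exact ratio (1) can be reached under every matroid constraint.

## Appendix 1 – Proof of Proposition 2(b)

By enlarging $C$, we may assume that $d$ is large. Let $m$ be the largest multiple of 4 with $m^3\le d$. Put $D=m^2$ and $\Lambda=D-C_0$, where $C_0$ is a large constant and $\Lambda\ge D/2$. Until $C_0$ is chosen, implied constants do not depend on it.

**A continuous model.** Let $b^*=\Lambda(1+\ln4)$. Define $\theta(x)=b^*$ for $0\le x<m/4$, and $\theta(x)=\Lambda\ln(m/x)$ for $m/4\le x\le m$. Set

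$$g(b)=D\int_0^m\big(\theta(x)-b\big)_+\,dx,\qquad \kappa(b)=\max\big(e^{-b/\Lambda},\,1/4\big).$$

Then $g(b)=mD\Lambda e^{-b/\Lambda}$ for $0\le b\le\Lambda\ln4$. Beyond this point, $g$ follows its tangent until it reaches zero at $b^*$. In particular, $g(b)\le mD\Lambda\,\kappa(b)$.

**The integer function.** For $l=1,\dots,m$, let $\theta_l=\lceil\theta(l-\frac12)\rceil$. Let $w_l=0$ if $l\le m/4$, and $w_l=\Lambda/(l-\frac12)$ otherwise. For $i=1,\dots,D$, define

$$r_{il}=\big\lfloor w_l\,(1/2-i/D)_+\big\rfloor,\qquad 
p_i(b)=\sum_{l=1}^m\Big[(\theta_l-b)_++\big(r_{il}-|\theta_l-b|\big)_+\Big],$$

$$\psi(a,b)=\sum_{i>a}p_i(b).$$

The function $\psi$ is integer-valued. Every $p_i(b)$ vanishes for $b\ge\lceil b^*\rceil$, so (ii) holds.

**Property (i).** For $r\ge0$,

$$y_++(r-|y|)_+=(y+r)_++(y-r)_+-y_+ , \tag{17}$$

and this expression is nondecreasing in $y$ and in $r$. Hence $p_i(b)$ is nonnegative, and nonincreasing in $i$ and in $b$. It remains to check that $\psi(a,\cdot)$ is convex.

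Use (17) for the indices $i\le D/2$. At least half of the indices $i>a$ exceed $D/2$, and these have $r_{il}=0$. Their terms $(\theta_l-b)_+$ cancel all the negative terms coming from (17). This proves convexity. For $a=0$ the cancellation is exact:

$$\psi(0,b)=\sum_{l=1}^m\sum_{i\le D/2}\Big[(\theta_l+r_{il}-b)_++(\theta_l-r_{il}-b)_+\Big]. \tag{18}$$

**Property (iii).** Divide $[0,m]$ into $mD$ intervals of length $1/D$. Match the breakpoints $\theta_l\pm r_{il}$ of (18) with the intervals

$$\big\{\,l-\tfrac12\mp\xi:\ \tfrac12-\tfrac iD<\xi<\tfrac12-\tfrac{i-1}D\,\big\}.$$

On $[m/4,m]$ we have $\theta''=O(1)$, and $w_l=-\theta'(l-\frac12)\le4m$. Each breakpoint is therefore within $O(1)$ of $\theta(x)$ throughout its interval. Consequently,

$$\psi(0,b)=g(b)+O(mD). \tag{19}$$

The decrement $\psi(0,b-1)-\psi(0,b)$ counts the breakpoints that are at least $b$. There are $mD/4$ breakpoints equal to $\lceil b^*\rceil$. Hence, for $1\le b\le\lceil b^*\rceil$,

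$$\psi(0,b-1)-\psi(0,b)\ge mD\max\big(e^{-(b+O(1))/\Lambda},\,1/4\big)\ge mD\,\kappa(b)-O(m). \tag{20}$$

Next, $r_{1l}\le2m$, and the numbers $\theta_l$ with $l>m/4$ are at least $m/4$ apart. Thus only $O(1)$ of the terms $(r_{1l}-|\theta_l-b|)_+$ are nonzero at any $b$. As $p_D(b)\le\psi(0,b)/D$, (19) gives

$$p_1(b)\le\frac{g(b)}D+O(m)\le mD\,\kappa(b)-\frac{C_0m}4+O(m). \tag{21}$$

Choose $C_0$ large enough that the right side of (21) is at most that of (20). Since $\psi(0,b)-\psi(1,b)=p_1(b)$, which vanishes for larger $b$, (iii) follows.

**The ratio.** Every singleton has value $\psi(0,0)-\psi(0,1)\le mD=m^3\le d$. Finally, $g(0)=mD\Lambda$, $g(\Lambda)=g(0)/e$, and $g$ is $mD$-Lipschitz. By (19),

$$\frac{\psi(0,D+q)}{\psi(0,0)}\ge\frac1e-O\Big(\frac qD\Big).$$

Since $D=\Theta(d^{2/3})$, Lemma 6 completes the proof. □
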